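\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\rb}{\mathrm{B}}
\newcommand{\rf}{\mathrm{F}}
\newcommand{\pdd}{\mathrm{PD}(d)}
\newcommand{\abi}{[\alpha I,\beta I]}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
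\newcommand{\dg}{^{\dagger}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cH}{\mathcal{H}}

\title{Accelerated Mirror Descent for the Bures--Wasserstein Barycenter:\\ Dimension-Independent Linear Convergence at the Fourth Root of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bures--Wasserstein (BW) barycenter is the optimal-transport average of an ensemble of positive definite matrices.
Afham (2026) showed that projected Riemannian gradient descent computes it to relative accuracy $\epsilon$ in $\kappa^{3/2}\log(1/\epsilon)$ iterations in every dimension, where $\kappa$ is the condition number of the ensemble.
We lower the exponent from $3/2$ to $1/4$.
Our algorithm is deterministic, its iterations are explicit and have the same order of cost as a gradient step, and from any feasible starting point it needs $O(\kappa^{1/4}\sqrt{\log(e\kappa)}\,\log(e\kappa/\epsilon))$ of them.
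We also prove an $\Omega(\kappa^{1/4}\log(1/\epsilon))$ lower bound for methods built from matrix algebra and averages over the ensemble, a class that contains both algorithms.
The upper bound rests on a \emph{Splitting Lemma}: the barycenter is the sum of a matrix close to the current iterate and a positive remainder of controlled rank.
Each part is given its own mirror map, and the resulting geometry permits Nesterov acceleration globally.
The upper bound also holds for the invariant matrix projection problem.
\end{abstract}

\section{Introduction}
We ask how quickly two problems in the Bures--Wasserstein (BW) geometry can be solved when their input is badly conditioned.
The first is the barycenter problem, which describes the Wasserstein average of centered Gaussian measures~\cite{AC11,BJL19}.
For positive definite matrices $P,Q\in\pdd$, the squared BW distance and the fidelity are
\[
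\rb(P,Q):=\Tr[P+Q]-2\rf(P,Q),\qquad \rf(P,Q):=\Tr\sqrt{Q^{1/2}PQ^{1/2}}.
\]
For $0<\alpha\le\beta$ we write $\abi:=\{S:\alpha I\le S\le\beta I\}$ and $\kappa:=\beta/\alpha$.

\begin{problem}\label{P1}
Given $R_1,\dots,R_n\in\abi$ and a probability vector $w$, find the minimizer $S_\star$ over $\pdd$ of
\[
f_1(S):=\tfrac12\textstyle\sum_i w_i\,\rb(R_i,S).
\]
\end{problem}

\paragraph{The exponent of the condition number.}
The usual iterative methods spend most of their time forming weighted averages over the ensemble, such as the gradient of $f_1$.
We call one such average a \emph{pass}.
A gradient pass takes $n+O(1)$ eigendecompositions; as in~\cite{Afh26}, these are treated as exact and charged $O(d^3)$ each.
Dimension-independent pass counts were first obtained by Altschuler, Chewi, Gerber and Stromme~\cite{ACGS21}, who proved the bound $O(\kappa^{5/2}\log(1/\epsilon))$ for Riemannian gradient descent (RGD) with a small step.
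Afham~\cite{Afh26} proved that unit-step RGD, followed by clipping the spectrum to $[\alpha,\beta]$, contracts the optimality gap by the factor $1-\kappa^{-3/2}$ in each pass.
This raises the question of how small the exponent of $\kappa$ can be made.

The theorem of~\cite{Afh26} also covers a problem from quantum information, posed by Brahmachari, Rubboli and Tomamichel~\cite{BRT25}.

\begin{problem}\label{P2}
Given $R\in\abi$ and a projective unitary representation $\{U_i\}_{i=1}^n$ of a finite group, find the minimizer $S_\star$ of $f_2(S):=\frac12\rb(R,S)$ over the set $\mathcal P$ of positive definite matrices that commute with every $U_i$.
\end{problem}

\paragraph{A fourth root suffices.}
We show that both problems can be solved with exponent $1/4$, up to logarithmic factors.
A new algorithm is necessary for this, because unit-step RGD, clipped or not, needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes already for $d=n=2$ (Remark~\ref{Rem:RGD}).
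Our result concerns worst-case complexity.
Its absolute constants are very large, and we do not claim that the algorithm is faster than RGD on typical inputs.

\subsection{Related Works}
\textbf{Algorithms for the barycenter.}
The fixed-point iteration of~\cite{ABCM16} is unit-step RGD~\cite{ZP19}.
Linear rates with dimension-dependent constants were proved for it in~\cite{CMRS20}, for its invariant version in~\cite{BRT25}, and for a Schatten-$p$ extension in~\cite{Sra26}.
The closest work to ours is~\cite{Afh26}, whose exponent $3/2$ is, to our knowledge, the best published dimension-independent one.
Anderson mixing speeds up the iteration in experiments, but its analysis is local~\cite{AEO26}.

\textbf{Acceleration with Bregman divergences.}
Our inner loop is Nesterov's method in the form given by Auslander and Teboulle~\cite{AT06} and Tseng~\cite{Tse08}.
Smoothness relative to a mirror map~\cite{BBT17,LFN18} does not by itself allow acceleration~\cite{DTAB22}, even when the mirror map is the von Neumann entropy~\cite{AO26}.
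A sufficient additional condition is the triangle scaling of~\cite{HRX21}; Proposition~\ref{Prop:Smooth} plays that role here.
Adding the iterates of several methods in order to combine their guarantees is an idea from online learning~\cite{Cut19}, and one of our three updates is the matrix exponentiated gradient step of~\cite{TRW05}.

\textbf{Lower bounds.}
Our hard instance realizes the tridiagonal quadratic of Nesterov~\cite{Nes04} as the second-order expansion of a barycenter functional.
Its edges are divided between two matchings, as in the communication lower bounds of Arjevani and Shamir~\cite{AS15}.

\subsection{Our contributions}
\paragraph{1. A geometry in which acceleration is global.}
At a base point $S$ we build, in one pass, a mirror map on triples of matrices whose mirror steps are explicit.
It dominates the Hessian of the objective on the whole region explored by an accelerated method started at $S$ (Proposition~\ref{Prop:Smooth}).

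\paragraph{2. The Splitting Lemma.}
We decompose the barycenter so that its mirror divergence from $S$ is at most $O(\sqrt\kappa\log(e\kappa))$ times a natural measure of the error of $S$ (Lemma~\ref{Lem:Split} and Proposition~\ref{Prop:Cost}).
The base point need not be close to the barycenter.

\paragraph{3. Linear convergence with exponent $1/4$.}
Acceleration takes the square root of this factor, which gives our main result.

\begin{theorem}[Accelerated linear convergence]\label{Thm:Main}
Let $j\in\{1,2\}$ and $S_0\in\abi$, with $S_0\in\mathcal P$ if $j=2$.
The outer iterates of Algorithm~\ref{Alg} satisfy
\[
f_j(S_t)-f_j(S_\star)\le 32\,\kappa^5\,2^{-t}\,\bigl(f_j(S_0)-f_j(S_\star)\bigr),
\]
and each is obtained from the previous one in $O(\kappa^{1/4}\sqrt{\log(e\kappa)})$ passes.
Hence the gap is reduced by a factor $\epsilon\in(0,1)$ within
\[
O\Bigl(\kappa^{1/4}\sqrt{\log(e\kappa)}\;\log\frac{e\kappa}{\epsilon}\Bigr)
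\]
passes, with $O(nd^3)$ operations per pass. All implied constants are absolute.
\end{theorem}

\paragraph{4. A lower bound with the same exponent.}
Every \emph{algebraic} method for Problem~\ref{P1}, in the sense of Section~\ref{Sec:Lower}, needs at least $\frac18(\kappa^{1/4}-1)\log\frac1{2\epsilon}$ passes in the worst case, even for $n=4$ (Theorem~\ref{Thm:Lower}).
For $\kappa\ge4$ and $\epsilon\le1/\kappa$, the two bounds differ by a factor $O(\sqrt{\log\kappa})$.
Table~\ref{Tab} compares them with earlier results.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & Method & Passes\\
\midrule
Chewi et al.~\cite{CMRS20} & unit-step RGD & depends on $d$\\
Altschuler et al.~\cite{ACGS21} & small-step RGD & $O(\kappa^{5/2}\log\frac1\epsilon)$\\
Afham~\cite{Afh26} & projected RGD & $O(\kappa^{3/2}\log\frac1\epsilon)$\\
Theorem~\ref{Thm:Main} & Algorithm~\ref{Alg} & $O(\kappa^{1/4}\sqrt{\log\kappa}\,\log\frac\kappa\epsilon)$\\
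Theorem~\ref{Thm:Lower} & any algebraic method & $\Omega(\kappa^{1/4}\log\frac1\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Worst-case pass counts for Problem~\ref{P1}, for large $\kappa$ and small $\epsilon$.}\label{Tab}
\end{table}

\paragraph{Refined constants.}
The theorem of~\cite{Afh26} also holds with $\kappa':=\beta'/\alpha'\le\kappa$ in place of $\kappa$, where
\begin{equation}\label{Eq:Refined}
\alpha':=\Bigl(\sum_i w_i\sqrt{\lmin(R_i)}\Bigr)^2,\qquad \beta':=\lmax\Bigl(\sum_i w_iR_i\Bigr).
\end{equation}
In this parameter we lower the exponent from $3/2$ to $1/3$ (Corollary~\ref{Cor:Refined}).

\paragraph{Techniques.}
We use the linear structure of the positive cone, in which the objective is convex and its Hessian is a mixture of Hessians of log-determinants.
The Hessian therefore decreases when its argument increases.
Up to a scalar, the iterates of our inner loop lie above the base point $S$, so bounds computed at $S$ remain valid throughout.
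The difficulty is that $S_\star$ may be far larger than $S$ in some directions, and then it is too distant from $S$ in the natural quadratic norm at $S$.
The Splitting Lemma collects these directions in a positive matrix $P$.
A second mirror map, adapted to the ensemble, reaches $P$ cheaply.
A third keeps the gradient bounded in operator norm from one restart to the next.

\paragraph{Organization.}
Section~\ref{Sec:Prelim} fixes notation.
Section~\ref{Sec:Alg} constructs the mirror map and the algorithm, Section~\ref{Sec:Conv} proves Theorem~\ref{Thm:Main}, and Section~\ref{Sec:Lower} proves the lower bound.
Appendix~\ref{App} treats the refined constants.

\section{Mathematical Preliminaries}\label{Sec:Prelim}
Matrices are complex and $d\times d$; the real case is identical.
We use the inner product $\la A,B\ra:=\operatorname{Re}\Tr[A\dg B]$ and its norm $\|\cdot\|_\rf$.
The positive part of a Hermitian matrix $A$ is $A_+$, and logarithms are natural.
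We often use that, for fixed $X$, the quantity $\Tr[X\dg AXB]$ is nondecreasing in each of $A,B\ge0$.
The Bregman divergence of a convex function $\phi$ is $D_\phi(Q,S):=\phi(Q)-\phi(S)-\la\nabla\phi(S),Q-S\ra$, and $\nabla^2\phi(S)[X]$ is its second derivative in the direction $X$.

The geometric mean $A\#B:=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ is monotone and concave in each argument, and has the representation~\cite{KA80,Bha07}
\begin{equation}\label{Eq:GM}
A\#B=\int_0^\infty(A^{-1}+\lambda B^{-1})^{-1}\,d\nu(\lambda),\qquad d\nu(\lambda):=\frac{d\lambda}{\pi\sqrt\lambda}.
\end{equation}

\paragraph{Normalization.}
Dividing all matrices by $\beta$ does not change relative accuracy.
We thus take $\beta=1$, and put $\mu:=\kappa^{-1/2}\le1$ and $f:=2f_1$.
The upper bound uses the ensemble only through
\begin{equation}\label{Eq:A1}
\sum_i w_i\sqrt{\lmin(R_i)}\ge\mu,\qquad \sum_i w_iR_i\le I,
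\end{equation}
except for one step of Proposition~\ref{Prop:Smooth}, where $R_i\le I$ is needed.

\paragraph{Derivatives of the objective.}
Let $T_i(S):=S^{-1}\#R_i$, so that $T_i(S)\,S\,T_i(S)=R_i$, and let $T(S):=\sum_iw_iT_i(S)$.
The gradient of $\rb(R_i,\cdot)$ is $I-T_i$, and $f$ has a unique minimizer $S_\star\in\pdd$~\cite{AC11,BJL19}.
Thus $\nabla f=I-T$ and $T(S_\star)=I$.
The maps $T_i$ and $T$ are order-reversing and homogeneous of degree $-1/2$.
Monotonicity and concavity of the geometric mean, together with~\eqref{Eq:A1}, give
\begin{equation}\label{Eq:Tbounds}
\mu S^{-1/2}\le T(S)\le S^{-1/2},\qquad\text{and hence}\qquad \mu^2I\le S_\star\le I.
\end{equation}
Put $N_{i,\lambda}(S):=(S+\lambda R_i^{-1})^{-1}$.
By~\eqref{Eq:GM}, $T_i=\int N_{i,\lambda}\,d\nu$.
Differentiating shows that $\nabla^2f(S)$ is the restriction to Hermitian $X$ of the form
\begin{equation}\label{Eq:Hess}
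\cH_S(X):=\sum_iw_i\int_0^\infty\Tr\bigl[X\dg N_{i,\lambda}(S)XN_{i,\lambda}(S)\bigr]\,d\nu(\lambda)\;\le\;\Tr\bigl[X\dg T(S)XS^{-1}\bigr].
\end{equation}
The inequality holds for all complex $X$, because $N_{i,\lambda}(S)\le S^{-1}$.

\paragraph{Bregman divergences of the objective.}
Let $D_i$ be the Bregman divergence of $\rb(R_i,\cdot)$, so that $D_f=\sum_iw_iD_i$.
Part (ii) below is a weighted relative of the variance inequality of~\cite{CMRS20}.

\begin{lemma}\label{Lem:Breg}
Let $Q,S\in\pdd$ and $\Delta:=Q^{1/2}-S^{1/2}$.
\begin{enumerate}
\item[(i)] $D_i(Q,S)=\min_{U\text{ unitary}}\|T_i(S)^{1/2}(Q^{1/2}-S^{1/2}U)\|_\rf^2$. In particular, $D_f(cQ,cS)=\sqrt c\,D_f(Q,S)$ for $c>0$.
\item[(ii)] $D_f(Q,S)\ge\mu\Tr[\Delta S^{-1/2}\Delta]$.
\item[(iii)] $D_i(Q,S)=\int\sum_{l=1}^d\psi(r_l)\,d\nu(\lambda)$, where $\psi(r):=r-1-\log r$ and the $r_l$ are the eigenvalues of $N_{i,\lambda}(S)N_{i,\lambda}(Q)^{-1}$.
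\end{enumerate}
\end{lemma}
\begin{proof}
Write $T_i=T_i(S)$.
From $R_i=T_iST_i$ we get $\rf(R_i,S)=\Tr[T_iS]$ and
\[
\rf(R_i,Q)=\|Q^{1/2}T_iS^{1/2}\|_1=\max_U\operatorname{Re}\Tr[Q^{1/2}T_iS^{1/2}U].
\]
So both sides of (i) equal $\Tr[T_iQ]+\Tr[T_iS]-2\rf(R_i,Q)$.
For (ii), insert $T_i\ge\sqrt{\lmin(R_i)}\,S^{-1/2}$ into (i). With the weight $S^{-1/2}$ the minimum is attained at $U=I$. Then average using~\eqref{Eq:A1}.
For (iii), the integrand in~\eqref{Eq:Hess} is the Hessian of $-\log\det(\,\cdot+\lambda R_i^{-1})$, whose Bregman divergence is $\sum_l\psi(r_l)$.
Taylor's formula with integral remainder and Tonelli's theorem finish the proof.
\end{proof}

We measure the error of a point $S$ by
\[
\gap(S):=f(S)-f(S_\star)=D_f(S,S_\star),\qquad \delta(S):=D_f(S_\star,S),\qquad J(S):=\gap(S)+\delta(S).
\]
Note that $J(S)=\la\nabla f(S),S-S_\star\ra$.

\section{The Algorithm: Accelerated Mirror Descent on Three Blocks}\label{Sec:Alg}
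Fix the parameters
\begin{equation}\label{Eq:Params}
m:=\bigl\lceil32\,\kappa^{1/4}\sqrt{1+\log\kappa}\,\bigr\rceil,\qquad\theta:=\frac1m,\qquad\sigma:=\frac{\mu^2}{128},\qquad M:=10^4,\qquad\eta:=\frac m{18M}.
\end{equation}
Call $S\in\pdd$ \emph{admissible} if $T(S)\le8I$.
By~\eqref{Eq:Tbounds}, an admissible $S$ satisfies $S^{-1/2}\le(8/\mu)I$, that is, $S\ge2\sigma I$.
In Sections~\ref{Sec:Mirror} and~\ref{Sec:Split}, $S$ is a fixed admissible base point and $T_i:=T_i(S)$.

\subsection{The mirror map}\label{Sec:Mirror}
Define
\begin{equation}\label{Eq:Precond}
\begin{gathered}
H_i:=(S+\theta T_i^{-1})^{-1},\qquad H:=\sum_iw_iH_i,\qquad V:=(S+\theta^2I)^{-1/2},\\
C:=(I+H)\#(I+H+V).
\end{gathered}
\end{equation}
The matrix $H_i$ is the parallel sum~\cite{AD69} of $S^{-1}$ and $T_i/\theta$, and lies below both.
In particular $H\le8I/\theta$. Since also $V\le I/\theta$, monotonicity of the geometric mean gives
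\begin{equation}\label{Eq:Cbounds}
H\#V\le C,\qquad I+H\le C\le I+H+V\le10I/\theta.
\end{equation}

The algorithm works with triples $\bZ=(Z^{(1)},Z^{(2)},Z^{(3)})$ in the set $\mathcal Z$ defined by $Z^{(1)}\ge0$ and $Z^{(2)},Z^{(3)}>0$.
The sum of a triple is denoted by the plain letter $Z$.
With $\Ent(Z):=\Tr[Z\log Z-Z]$, the mirror map is $\phi(\bZ):=\sum_{j=1}^3\phi_j(Z^{(j)})$, where
\begin{align*}
\phi_1(Z)&:=\tfrac12\|S^{-1/4}ZS^{-1/4}\|_\rf^2,\\
\phi_2(Z)&:=\tfrac12\|C^{1/2}ZC^{1/2}\|_\rf^2+\Ent(C^{1/2}ZC^{1/2}),\\
\phi_3(Z)&:=m\Ent(Z).
\end{align*}
The next lemma converts bounds like~\eqref{Eq:Hess} into bounds by Hessians of such functions.

\begin{lemma}[Symmetrization]\label{Lem:Sym}
Let $A,B\in\pdd$ and let $X$ be Hermitian. Then
\begin{equation}\label{Eq:AMGM}
\Tr[(A\#B)X(A\#B)X]\le\Tr[AXBX].
\end{equation}
Let further $\mathcal Q$ be a nonnegative quadratic form with $\mathcal Q(L)=\mathcal Q(L\dg)$ and $\mathcal Q(L)\le\Tr[L\dg ALB]$ for all complex matrices $L$. Then
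\[
\mathcal Q(X)\le\Tr[(A\#B)X(A\#B)X]\quad\text{and}\quad\mathcal Q(X)\le\nabla^2\Ent(A^{1/2}B^{-1}A^{1/2})[A^{1/2}XA^{1/2}].
\]
\end{lemma}
\begin{proof}
Write $\hat L:=A^{1/2}LA^{1/2}$, and take entries in an eigenbasis of $A^{-1/2}BA^{-1/2}$, with eigenvalues $b_j$. Then
\[
\Tr[L\dg ALB]=\sum_{j,k}b_k|\hat L_{jk}|^2,\qquad\Tr[(A\#B)X(A\#B)X]=\sum_{j,k}\sqrt{b_jb_k}\,|\hat X_{jk}|^2.
\]
As $|\hat X_{jk}|=|\hat X_{kj}|$, the AM--GM inequality gives~\eqref{Eq:AMGM}.
Next, define $L$ by $\hat L_{jk}=\frac{b_j}{b_j+b_k}\hat X_{jk}$. Then $X=L+L\dg$, so
\[
\mathcal Q(X)\le4\mathcal Q(L)\le\sum_{j,k}\frac{4b_j^2b_k}{(b_j+b_k)^2}|\hat X_{jk}|^2=\sum_{j,k}\frac{2b_jb_k}{b_j+b_k}|\hat X_{jk}|^2.
\]
The last coefficient is at most $\sqrt{b_jb_k}$.
In terms of the eigenvalues $z_j=1/b_j$ of $A^{1/2}B^{-1}A^{1/2}$, it equals $2/(z_j+z_k)$.
This is at most the divided difference $(\log z_j-\log z_k)/(z_j-z_k)$, which is the corresponding coefficient of $\nabla^2\Ent$.
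\end{proof}

\begin{prop}[Smoothness above the base point]\label{Prop:Smooth}
If $W\ge S$ and $\bZ,\bZ'\in\mathcal Z$, then
\[
D_f(W+\theta Z',\,W+\theta Z)\le18\,\theta^2D_\phi(\bZ',\bZ).
\]
\end{prop}
\begin{proof}
We claim that for $\bZ\in\mathcal Z$, $Y\ge S+\theta Z$ and Hermitian $X$,
\begin{equation}\label{Eq:Three}
\cH_Y(X)\le c_j\nabla^2\phi_j(Z^{(j)})[X],\qquad(c_1,c_2,c_3)=(8,2,8).
\end{equation}
Given this, the triangle inequality for $\sqrt{\cH_Y}$ and Cauchy--Schwarz yield
\[
\cH_Y(X_1+X_2+X_3)\le18\sum_j\nabla^2\phi_j(Z^{(j)})[X_j].
\]
The proposition then follows from Taylor's formula along the segment from $\bZ$ to $\bZ'$.

\emph{Blocks 1 and 3.}
Since $T(Y)\le T(S)\le8I$, the bound~\eqref{Eq:Hess} gives $\cH_Y(L)\le8\Tr[L\dg LY^{-1}]$.
Insert $Y^{-1}\le S^{-1}$ for $j=1$ and $Y^{-1}\le m(Z^{(3)})^{-1}$ for $j=3$, and apply Lemma~\ref{Lem:Sym} with $A=I$.

\emph{Block 2.}
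Write $N=N_{i,\lambda}(Y)$, and split $\cH_Y=\cH^{\rm lo}+\cH^{\rm hi}$ according to whether $\lambda\le\theta^2$ or $\lambda>\theta^2$ in~\eqref{Eq:Hess}.
Both parts are nonnegative and invariant under $L\mapsto L\dg$.

The matrix $\int_0^{\theta^2}N\,d\nu$ is at most $T_i$. It is also at most $\theta S^{-1}$, because $\nu([0,\theta^2])=2\theta/\pi$.
Inverting these two inequalities and averaging them shows that it is at most $2\theta H_i$.
Bounding the other factor $N$ by $(\theta Z^{(2)})^{-1}$ and using $H\le C$, we obtain
\[
\cH^{\rm lo}(L)\le2\Tr[L\dg CL(Z^{(2)})^{-1}].
\]
By Lemma~\ref{Lem:Sym}, $\cH^{\rm lo}(X)$ is at most twice the Hessian of the entropic term of $\phi_2$.

For the other part, write $\cH^{\rm hi}=\sum_iw_i\cH_i^{\rm hi}$.
Here we use $R_i\le I$, which gives $N\le(S+\lambda I)^{-1}$. Thus $N\le V/\theta$ for $\lambda>\theta^2$, and
\[
\int_{\theta^2}^\infty N\,d\nu\le\int_0^\infty(S+\theta^2I+\lambda I)^{-1}d\nu(\lambda)=V,
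\]
since the density of $\nu$ is decreasing.
We may therefore integrate either the right or the left factor $N$, and bound the remaining one by $S^{-1}$ or $V/\theta$ respectively:
\[
\cH_i^{\rm hi}(L)\le\Tr[L\dg S^{-1}LV],\qquad\cH_i^{\rm hi}(L)\le\theta^{-1}\Tr[L\dg T_iLV].
\]
Apply these to the first and second summand of $L=SH_iL+\theta T_i^{-1}H_iL$. This gives
\[
\cH_i^{\rm hi}(L)\le2\Tr[L\dg H_i(S+\theta T_i^{-1})H_iLV]=2\Tr[L\dg H_iLV].
\]
Averaging over $i$ and using Lemma~\ref{Lem:Sym} and $H\#V\le C$, we get $\cH^{\rm hi}(X)\le2\Tr[CXCX]$.
This is twice the Hessian of the quadratic term of $\phi_2$.
\end{proof}

\subsection{Splitting the barycenter}\label{Sec:Split}
We next look for a triple with sum $S_\star$ that is close, in the divergence $D_\phi$, to
\[
\bZ_0:=(S-2\sigma I,\ \sigma I,\ \sigma I)\in\mathcal Z.
\]
That triple is used only in the analysis. Throughout this subsection, $u:=J(S)/\mu$.

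\begin{lemma}[Splitting Lemma]\label{Lem:Split}
For every $\tau\ge4$ there is a matrix $P$ with $0\le P\le S_\star-2\sigma I$ such that
\[
\Tr[S^{-1/2}P]\le24u,\qquad\rank P\le\frac{24u}\tau,\qquad\phi_1(S_\star-P-S)\le32\tau u.
\]
\end{lemma}
\begin{proof}
Let $A:=S^{1/2}$, $\Delta:=S_\star^{1/2}-A$ and $A_>:=(A-2I)_+$.

\emph{Step 1: large eigenvalues of $S$.}
Let $\check S:=S-(S-I)_+$. Integrate the bound $\nabla f(Y)\ge I-Y^{-1/2}$ from~\eqref{Eq:Tbounds} along the segment from $\check S$ to $S$.
Each eigenvalue $a>1$ of $A$ contributes $\int_1^{a^2}(1-y^{-1/2})\,dy=(a-1)^2$, so
\[
\Tr(A-I)_+^2\le f(S)-f(\check S)\le\gap(S).
\]
For $a\ge2$, each of $4(a-2)$, $a(a-2)$ and $(a-2)^2$ is at most $(a-1)^2$.
Hence each of $4\Tr A_>$, $\Tr[AA_>]$ and $\|A_>\|_\rf^2$ is at most $\gap(S)$.

\emph{Step 2: a Frobenius part and a trace part.}
Define
\[
G:=A^{-1/2}(S_\star-2\sigma I)A^{-1/2}\ge0,\qquad G':=A-2\sigma A^{-1}-A_>.
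\]
Since $S\ge2\sigma I$, we have $0\le G'\le2I$.
From $S_\star-S=\Delta A+A\Delta+\Delta^2$ we get $G-G'=E+Q$, where
\[
E:=L+L\dg+A_>,\qquad L:=A^{-1/2}\Delta A^{1/2},\qquad Q:=A^{-1/2}\Delta^2A^{-1/2}\ge0.
\]
Lemma~\ref{Lem:Breg}(ii) gives $\Tr Q=\Tr[\Delta A^{-1}\Delta]\le\delta(S)/\mu\le u$.
Moreover,
\[
\Delta A^{-1}\Delta=S_\star^{1/2}A^{-1}S_\star^{1/2}-2S_\star^{1/2}+A\le(8/\mu)I+A.
\]
Using $A\le2I+A_>$ and Step 1,
\[
\|L\|_\rf^2=\Tr[\Delta A^{-1}\Delta A]\le\frac{2\delta(S)}\mu+\Bigl(\frac2\mu+1\Bigr)\gap(S)\le3u.
\]
Therefore $\|E\|_\rf^2\le(2\sqrt3+1)^2u\le20u$.

\emph{Step 3: thresholding.}
Let $\Pi$ be the spectral projector of $G$ for the eigenvalues larger than $\tau$, and put $P:=A^{1/2}G\Pi A^{1/2}$.
Then $0\le P\le S_\star-2\sigma I$.
Let $r:=\rank P=\Tr\Pi$ and $p:=\Tr[S^{-1/2}P]=\Tr[G\Pi]$, so that $p\ge\tau r\ge4r$. We have
\[
\frac p2\le p-2r\le\la\Pi,G-G'\ra\le\sqrt r\,\|E\|_\rf+u\le r+6u\le\frac p4+6u.
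\]
Thus $p\le24u$ and $r\le24u/\tau$.

Finally, let $\Omega:=G(I-\Pi)-G'=E+Q-G\Pi$.
It satisfies $\Omega\le\tau I$ and $-\la\Omega,G\Pi\ra=\la G',G\Pi\ra\le2p$. Hence
\[
\|\Omega\|_\rf^2=\la\Omega,E\ra+\la\Omega,Q\ra-\la\Omega,G\Pi\ra\le\tfrac12\|\Omega\|_\rf^2+10u+\tau u+48u,
\]
so $\|\Omega\|_\rf^2\le(116+2\tau)u$. It follows that
\[
\phi_1(S_\star-P-S)=\tfrac12\|\Omega-A_>\|_\rf^2\le\|\Omega\|_\rf^2+\|A_>\|_\rf^2\le(117+2\tau)u\le32\tau u.\qedhere
\]
\end{proof}

We assign the remainder $P$ to the second block.
Although $H$ can be large, the next proof shows that it can be large on $P$ only to the extent that $\delta(S)$ is large.

\begin{prop}[Divergence to the barycenter]\label{Prop:Cost}
There is $\bZ_\star\in\mathcal Z$ with sum $S_\star$ and
\[
\theta^2D_\phi(\bZ_\star,\bZ_0)\le12J(S).
\]
\end{prop}
\begin{proof}
Write $\delta=\delta(S)$.
Take $P$ from Lemma~\ref{Lem:Split} with $\tau=4$, and set
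\[
\bZ_\star:=(S_\star-2\sigma I-P,\ \sigma I+P,\ \sigma I).
\]
The first block contributes at most $128u$ to $D_\phi(\bZ_\star,\bZ_0)$, and the third contributes nothing.

Let $\Gamma:=S_\star^{-1/2}P^{1/2}$. It is a contraction of rank at most $6u$, and $P=\Gamma\dg S_\star\Gamma\le\Gamma\dg\Gamma$.
By Lemma~\ref{Lem:Breg}(i), for each $i$ we can write
\[
S_\star^{1/2}=S^{1/2}O_i+\Delta_i,\qquad O_i\text{ unitary},\qquad\Tr[\Delta_i\dg T_i\Delta_i]=D_i(S_\star,S).
\]
Then $P^{1/2}=S^{1/2}O_i\Gamma+\Delta_i\Gamma$.
Use $H_i\le S^{-1}$ on the first summand and $H_i\le T_i/\theta$ on the second:
\[
P^{1/2}H_iP^{1/2}\le2\Gamma\dg\Gamma+\frac2\theta\Gamma\dg\Delta_i\dg T_i\Delta_i\Gamma.
\]
Averaging over $i$ and adding $P$, we find a matrix $\Xi\ge0$ with $\Tr\Xi\le\delta$ such that
\begin{equation}\label{Eq:Key}
P^{1/2}(I+H)P^{1/2}\le3\Gamma\dg\Gamma+\frac2\theta\,\Xi.
\end{equation}
Taking traces, and using $\Tr[VP]\le\Tr[S^{-1/2}P]\le24u$, gives
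\[
\zeta:=\Tr[(I+H+V)P]\le42u+2\delta/\theta.
\]
The positive matrix $P^{1/2}(I+H+V)P^{1/2}$ has trace $\zeta$ and is at most $10I/\theta$.
So~\eqref{Eq:AMGM} and~\eqref{Eq:Key} yield
\[
\Tr[CPCP]\le\bigl\la P^{1/2}(I+H)P^{1/2},\,P^{1/2}(I+H+V)P^{1/2}\bigr\ra\le3\zeta+20\delta/\theta^2.
\]
The quadratic term of $\phi_2$ contributes $\frac12\Tr[CPCP]$.

For the entropic term, note that if $aI\le B\le B'\le bI$ with $a>0$, then
\begin{equation}\label{Eq:EntBound}
D_{\Ent}(B',B)\le\la B'-B,\log B'-\log B\ra\le\Tr[B'-B]\,\log(b/a).
\end{equation}
Take $B=\sigma C$ and $B'=C^{1/2}(\sigma I+P)C^{1/2}$.
By~\eqref{Eq:Cbounds} and $\sigma I+P\le I$, we may use $a=\sigma$ and $b=10m$.
The entropic term thus contributes at most $\ell\Tr[CP]\le\ell\zeta$, where $\ell:=\log(10m/\sigma)$. Altogether,
\[
\theta^2D_\phi(\bZ_\star,\bZ_0)\le(191+42\ell)\frac{\theta^2}\mu J(S)+(2\ell+3)\theta\delta+10\delta.
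\]
From $m\le33\kappa$ we get $\ell\le11+2\log\kappa$. Consequently,
\begin{equation}\label{Eq:mLarge}
191+42\ell\le1024(1+\log\kappa)\le\mu m^2,\qquad2\ell+3\le32+8\log\kappa\le m,
\end{equation}
and the claim follows.
\end{proof}

\subsection{Restarted accelerated mirror descent}
Algorithm~\ref{Alg} first moves $S_0$ to an admissible point.
It then runs \emph{epochs} of $K:=(M^2-1)m$ accelerated steps, and rebuilds the mirror map before each epoch.

\begin{algorithm}[ht]
\caption{Accelerated mirror descent on three blocks}\label{Alg}
\begin{algorithmic}[1]
\Require Ensemble $(R_i,w_i)$ and $S_0$, scaled so that $\beta=1$; parameters~\eqref{Eq:Params}. For Problem~\ref{P2}, use $R_i:=U_iRU_i\dg$ and $w_i:=1/n$.
\State $S_1\gets S_0+\Pi_0$, where $\Pi_0$ is the spectral projector of $T(S_0)$ for eigenvalues above $2$
\For{$t=1,2,\dots$}
\State $S\gets S_t$; form $C$ by~\eqref{Eq:Precond}; $X_0\gets S$; $\bZ_0\gets(S-2\sigma I,\sigma I,\sigma I)$
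\For{$k=0,\dots,K-1$}
\State $Y_k\gets\bigl((m+k)X_k+Z_k\bigr)/(m+k+1)$ and $\nabla_k\gets I-T(Y_k)$
\State $\bZ_{k+1}\gets\argmin_{\bZ\in\mathcal Z}\ \eta\la\nabla_k,Z\ra+D_\phi(\bZ,\bZ_k)$ \Comment{see~\eqref{Eq:Steps}}
\State $X_{k+1}\gets\bigl((m+k)X_k+Z_{k+1}\bigr)/(m+k+1)$
\EndFor
\State $S_{t+1}\gets X_K$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The mirror step is explicit.}
The minimization separates over the three blocks.
Let $\omega:\mathbb R\to(0,\infty)$ be the inverse of $z\mapsto z+\log z$ (the Wright omega function), and put $\hat Z_k:=C^{1/2}Z_k^{(2)}C^{1/2}$.
The optimality conditions give
\begin{equation}\label{Eq:Steps}
\begin{aligned}
Z_{k+1}^{(1)}&=S^{1/4}\bigl(S^{-1/4}Z_k^{(1)}S^{-1/4}-\eta S^{1/4}\nabla_kS^{1/4}\bigr)_+S^{1/4},\\
\hat Z_{k+1}&=\omega\bigl(\hat Z_k+\log\hat Z_k-\eta C^{-1/2}\nabla_kC^{-1/2}\bigr),\\
\log Z_{k+1}^{(3)}&=\log Z_k^{(3)}-\nabla_k/(18M).
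\end{aligned}
\end{equation}
An inner step therefore consists of one gradient pass and three further eigendecompositions.
Forming $H$ takes one more pass, so an epoch uses $K+1\le M^2m$ passes.

\section{Dimension-Independent Linear Convergence with Exponent 1/4}\label{Sec:Conv}
The accelerated method controls $\gap$ at its output, but it controls $\delta$ only at the query points $Y_k$.
The following lemma transfers the second bound to the output.

\begin{lemma}\label{Lem:Transfer}
If $X,Y\in\pdd$ and $Y\le4X$, then $\delta(X)\le16\gap(X)+10\,\delta(Y)$.
\end{lemma}
\begin{proof}
Fix $i$ and $\lambda$, and write $N=N_{i,\lambda}$.
Let $r_l$ and $r_l'$ be the ordered eigenvalues of $N(X)N(S_\star)^{-1}$ and $N(Y)N(S_\star)^{-1}$.
Since $N(X)\le4N(Y)$, we have $r_l\le4r_l'$.
By Lemma~\ref{Lem:Breg}(iii), it suffices to show that $\psi(r)\le16\psi(1/r)+10\psi(r')$ whenever $0<r\le4r'$.

If $r\le16$, compare $\psi(r)=\int_1^r\frac{s-1}s\,ds$ with $\psi(1/r)=\int_1^r\frac{s-1}{s^2}\,ds$ to get $\psi(r)\le16\psi(1/r)$.
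If $r>16$, then $r'>4$, so $\psi(r')/r'\ge\psi(4)/4>2/5$. Hence $\psi(r)\le r\le4r'\le10\psi(r')$.
\end{proof}

\begin{prop}[One epoch]\label{Prop:Epoch}
Suppose that an epoch starts at an admissible $S$. Then
\begin{enumerate}
\item[(i)] (Contraction.) $J(X_K)\le\frac12J(S)$.
\item[(ii)] (Admissibility.) $T(X_K)\le8I$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $W_k:=S+\theta(Z_1+\dots+Z_k)$, so that $(m+k)X_k=mW_k$.
For $k<K$, the number $s_k:=(m+k+1)/m$ is at most $M^2$, and
\begin{equation}\label{Eq:Unroll}
s_kY_k=W_k+\theta Z_k,\qquad s_kX_{k+1}=W_k+\theta Z_{k+1}.
\end{equation}
We have $\theta Z_k\le W_k$, also for $k=0$, where $Z_0=S$. Thus $s_kY_k\le2W_K=2M^2X_K$.
Let $\mathcal I$ consist of the last $M^2m/2$ indices $k<K$. For these, $s_k\ge M^2/2$, so
\begin{equation}\label{Eq:Late}
Y_k\le4X_K\qquad(k\in\mathcal I).
\end{equation}

(i) By~\eqref{Eq:Unroll}, the homogeneity in Lemma~\ref{Lem:Breg}(i), and Proposition~\ref{Prop:Smooth},
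\[
(m+k+1)D_f(X_{k+1},Y_k)=m\sqrt{s_k}\,D_f(s_kX_{k+1},s_kY_k)\le\eta^{-1}D_\phi(\bZ_{k+1},\bZ_k).
\]
We now follow the argument of~\cite{AT06,Tse08}, keeping the terms $\delta(Y_k)$.
Let $g_k(X):=f(Y_k)+\la\nabla_k,X-Y_k\ra$.
This function is affine, satisfies $g_k\le f$, and has $g_k(S_\star)=f(S_\star)-\delta(Y_k)$.
Since $f(X_{k+1})=g_k(X_{k+1})+D_f(X_{k+1},Y_k)$,
\[
(m+k+1)f(X_{k+1})\le(m+k)f(X_k)+g_k(Z_{k+1})+\eta^{-1}D_\phi(\bZ_{k+1},\bZ_k).
\]
Take $\bZ_\star$ from Proposition~\ref{Prop:Cost}. The optimality condition for $\bZ_{k+1}$ gives the three-point inequality
\[
g_k(Z_{k+1})+\eta^{-1}D_\phi(\bZ_{k+1},\bZ_k)\le g_k(S_\star)+\eta^{-1}\bigl[D_\phi(\bZ_\star,\bZ_k)-D_\phi(\bZ_\star,\bZ_{k+1})\bigr].
\]
Combine the last two displays and sum over $k$. As $\eta^{-1}=18Mm\theta^2$, we obtain
\[
M^2m\gap(X_K)+\sum_{k<K}\delta(Y_k)\le m\gap(S)+18Mm\cdot12J(S)\le217Mm\,J(S).
\]
By~\eqref{Eq:Late}, we may average Lemma~\ref{Lem:Transfer} over $k\in\mathcal I$:
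\[
J(X_K)\le17\gap(X_K)+\frac{20}{M^2m}\sum_{k<K}\delta(Y_k)\le\frac{20\cdot217}M\,J(S)\le\tfrac12J(S).
\]

(ii) Write $B_k:=Z_k^{(3)}$. By~\eqref{Eq:Unroll}, $M^2Y_k\ge S+\theta B_k$.
Admissibility of $S$ gives $T(Y_k)\le8MI$, and~\eqref{Eq:Tbounds} gives $T(Y_k)\le M(\theta B_k)^{-1/2}$.
Inverting and averaging these two inequalities, we get
\[
T(Y_k)\le2M\bigl(\tfrac18I+(\theta B_k)^{1/2}\bigr)^{-1}.
\]
By~\eqref{Eq:Steps}, it follows that $\log B_{k+1}\le\chi(B_k)$ for the scalar function
\[
\chi(z):=\log z+\frac1{18M}\Bigl(\frac{2M}{1/8+\sqrt{\theta z}}-1\Bigr).
\]
We have $\chi(z)\le\log z+1$ for all $z>0$, and $\chi(z)\le\log z$ for $z\ge4M^2m$.
By induction, $B_k\le4eM^2m\,I$ for all $k$.
Also $\log(1/\sigma)\le m$ by~\eqref{Eq:mLarge}, so $\log(4eM^2m/\sigma)\le21+2m\le23m$.
Summing the updates of $\log B_k$ now gives
\[
\sum_{k<K}T(Y_k)=KI+18M(\log B_K-\log B_0)\le(K+414Mm)I\le2M^2m\,I.
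\]
By~\eqref{Eq:Late}, $T(X_K)\le2T(Y_k)$ for $k\in\mathcal I$. Averaging over $\mathcal I$ yields $T(X_K)\le8I$.
\end{proof}

It remains to analyze the first line of the algorithm.

\begin{lemma}[Initialization]\label{Lem:Init}
If $\mu^2I\le S_0\le I$, then $S_1$ is admissible and $J(S_1)\le16\kappa^5\gap(S_0)$.
\end{lemma}
\begin{proof}
For a unit vector $v$ in the range of $\Pi_0$ we have $S_1\ge vv\dg$, so $v\dg S_1^{-1}v\le1$.
By~\eqref{Eq:Tbounds}, $v\dg T(S_1)v\le(v\dg S_1^{-1}v)^{1/2}\le1$.
For a unit vector $v$ in the kernel of $\Pi_0$, we have $v\dg T(S_1)v\le v\dg T(S_0)v\le2$.
A positive $2\times2$ block matrix is at most twice its block diagonal, so $T(S_1)\le4I$.

On $\{S\ge\mu^2I\}$, the bounds~\eqref{Eq:Tbounds} and~\eqref{Eq:Hess} show that $\nabla f$ is $\mu^{-3}$-Lipschitz. Hence
\[
\|\Pi_0\|_\rf\le\|\nabla f(S_0)\|_\rf\le\mu^{-3}\|S_0-S_\star\|_\rf,\qquad J(S_1)\le\mu^{-3}\|S_1-S_\star\|_\rf^2\le4\mu^{-9}\|S_0-S_\star\|_\rf^2.
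\]
On $\{S\le I\}$ we have $N_{i,\lambda}(S)\ge(1+\lambda/\lmin(R_i))^{-1}I$, and $\int(1+\lambda/a)^{-2}d\nu=\sqrt a/2$.
So $\cH_S(X)\ge\frac\mu2\|X\|_\rf^2$ there, which is the strong convexity bound of~\cite{BJL18}.
Thus $\|S_0-S_\star\|_\rf^2\le4\gap(S_0)/\mu$, and $J(S_1)\le16\mu^{-10}\gap(S_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
By Lemma~\ref{Lem:Init} and Proposition~\ref{Prop:Epoch}, every $S_t$ with $t\ge1$ is admissible, and
\[
\gap(S_t)\le J(S_t)\le2^{-(t-1)}\cdot16\kappa^5\gap(S_0).
\]
Each outer iteration uses at most $M^2m$ passes. This proves the theorem for $f_1$.

For Problem~\ref{P2}, let $f_1$ be the barycenter functional of the ensemble $R_i=U_iRU_i\dg\in\abi$ with uniform weights. Then $f_1=f_2$ on $\mathcal P$.
Conjugation by any $U_j$ permutes the ensemble. The unique barycenter therefore lies in $\mathcal P$, and it is the solution of Problem~\ref{P2}.
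For the same reason, $T(S)$ and $H$ commute with every $U_j$ whenever $S$ does.
The commutant is closed under sums, products and spectral calculus, so $X_k$, $Y_k$ and $S_t$ always lie in $\mathcal P$.
The bound for $f_1$ is thus the bound for $f_2$.
\end{proof}

\section{A Lower Bound for Algebraic Methods}\label{Sec:Lower}
We use a matrix analogue of the linear-span model of~\cite{Nes04}.
Let $\mathcal A_0$ be the unital $*$-algebra generated by $S_0$.
Let $\mathcal A_{t+1}\supseteq\mathcal A_t$ be the $*$-algebra generated by all averages
\begin{equation}\label{Eq:Average}
\sum_iw_i\,p(R_i,A_1,\dots,A_l),\qquad A_1,\dots,A_l\in\mathcal A_t,
\end{equation}
where $p$ is any noncommutative polynomial.
A method is \emph{algebraic} if its output after $t$ passes lies in $\mathcal A_t$.

Any spectral function, applied to finitely many Hermitian matrices, agrees on all of them with a single interpolating polynomial.
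So $T(S)$ and $H$ are of the form~\eqref{Eq:Average} when $S\in\mathcal A_t$, and $\mathcal A_t$ is closed under clipping, exponentials and logarithms.
Euclidean gradient descent, RGD, the projected RGD of~\cite{Afh26} and Algorithm~\ref{Alg} are therefore algebraic, with any rule for step sizes and momentum.
The class does not include methods that sample individual $R_i$ or solve a Newton system directly.

\begin{theorem}[Lower bound]\label{Thm:Lower}
For every $\kappa>1$ and $t\ge0$ there are a dimension $d$, four equally weighted real matrices with spectrum $\{1/\kappa,1\}$, and a scalar matrix $S_0\in[I/\kappa,I]$ with $S_0\ne S_\star$, such that every positive definite $S\in\mathcal A_t$ satisfies
\[
f_1(S)-f_1(S_\star)\ge\frac12\Bigl(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\Bigr)^{4t}\bigl(f_1(S_0)-f_1(S_\star)\bigr).
\]
In particular, an algebraic method that guarantees relative accuracy $\epsilon$ in every dimension needs $t\ge\frac18(\kappa^{1/4}-1)\log\frac1{2\epsilon}$ passes.
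\end{theorem}
\begin{proof}
\emph{The instance.}
With $\mu=\kappa^{-1/2}$, put $a:=(1+\mu^2)/2$, $b:=(1-\mu^2)/2$ and
\[
B_\gamma^\pm:=\begin{pmatrix}a+b\sin\gamma&\pm b\cos\gamma\\\pm b\cos\gamma&a-b\sin\gamma\end{pmatrix}.
\]
These matrices have eigenvalues $\mu^2$ and $1$.
Let $d\ge2t+4$ be even, and consider the cycle with edges $(j,j+1)$ for $1\le j\le d$, where $d+1$ means $1$.
Its odd edges and its even edges form two perfect matchings.
For each matching and each sign, form the block-diagonal matrix with $B_0^\pm$ on every edge of that matching, except that the edge $(d,1)$ carries $B_\gamma^\pm$.
These four matrices are the ensemble.
Let $S_0:=sI$ with $s:=(1+\mu)^2/4$.

\emph{Each pass advances by one edge.}
Suppose that the $A_h$ in~\eqref{Eq:Average} are diagonal. Then each summand is block diagonal along its matching.
The two signs are conjugate under $\diag(1,-1)$ on every block, so the average is diagonal.
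On an edge other than $(d,1)$ where every $A_h$ is scalar, the block is a polynomial in $B_0^\pm$ determined by those scalars, and its two diagonal entries are equal.
By induction on $t$, every element of $\mathcal A_t$ is diagonal and has equal entries at the positions $t+1,\dots,d-t$.
Also, $\nabla f$ is diagonal at diagonal matrices, so a critical point of $f$ among diagonal matrices is $S_\star$.

\emph{Second-order expansion.}
For $2\times2$ matrices, $\rf(B,X)^2=\Tr[BX]+2\sqrt{\det(BX)}$.
With $\gamma_d:=\gamma$ and $\gamma_j:=0$ otherwise, this gives
\[
f(\diag x)=da+\sum_jx_j-\sum_j\sqrt{a(x_j+x_{j+1})+b\sin\gamma_j\,(x_j-x_{j+1})+2\mu\sqrt{x_jx_{j+1}}}.
\]
Substitute $x_j=s(1+y_j)$, and let $u_j:=(y_j+y_{j+1})/2$, $v_j:=(y_j-y_{j+1})/2$ and $\rho:=2\sqrt\mu/(1+\mu)\in(0,1)$.
Up to third-order terms in $(y,\gamma)$, the $j$th square root equals
\begin{equation}\label{Eq:Expand}
2s\Bigl(1+\frac{u_j}2-\frac{u_j^2+\rho^2v_j^2}8+\frac{1-\mu}{2(1+\mu)}\gamma_jv_j\Bigr).
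\end{equation}
Up to a constant and third-order terms, $f$ is therefore $\frac s{16}[\mathcal E(y)+c\gamma(y_1-y_d)]$, where $c:=8\frac{1-\mu}{1+\mu}>0$ and
\[
\mathcal E(y):=\sum_{j=1}^d\bigl[(y_j+y_{j+1})^2+\rho^2(y_j-y_{j+1})^2\bigr].
\]
The form $\mathcal E$ is positive definite.
Fix a subspace $\mathcal V\subseteq\mathbb R^d$. For small $\gamma$, the implicit function theorem gives a critical point $y=O(\gamma)$ of $f$ on $\mathcal V$, and by convexity it is a global minimizer there.
Up to the same constant, the minimum is
\[
\frac{s\gamma^2}{16}\min_{y\in\mathcal V}\bigl[\mathcal E(y)+c(y_1-y_d)\bigr]+O(\gamma^3).
\]

\emph{Solving the quadratic problem.}
Let
\[
q:=\frac{1-\rho}{1+\rho}=\Bigl(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\Bigr)^2,\qquad\xi_j:=(-q)^{j-1}-(-q)^{d-j}.
\]
For $1<j<d$ we have $(1-\rho^2)(\xi_{j-1}+\xi_{j+1})+2(1+\rho^2)\xi_j=0$, and $\xi$ is odd under $j\mapsto d+1-j$.
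So $\nabla\mathcal E(\xi)$ is a nonzero multiple of $(1,0,\dots,0,-1)$, and the minimizer over $\mathbb R^d$ is a nonzero multiple of $\xi$.
Apply the preceding formula to $\{0\}$, to $\mathbb R^d$, and to $\mathcal V_t:=\{y:y_{t+1}=\dots=y_{d-t}\}$. This gives
\[
\lim_{\gamma\downarrow0}\frac{\min_{\mathcal V_t}f-f(S_\star)}{f(S_0)-f(S_\star)}=\frac{\min_{y\in\mathcal V_t}\mathcal E(\xi-y)}{\mathcal E(\xi)}.
\]
Since $\rho(1+q)=1-q$, the edge $(j,j+1)$ with $j<d$ contributes $2(1-q)^2(q^{2(j-1)}+q^{2(d-j-1)})$ to $\mathcal E(\xi)$.
The edge $(d,1)$ contributes $4\rho^2\xi_1^2$. Hence $\mathcal E(\xi)\to4\rho+4\rho^2$ as $d\to\infty$.

In the numerator, keep only the edges with $t<j<d-t$.
The vector $y$ is constant on them, and the best constant is $0$ because $\xi$ is odd.
Their total contribution tends to $4\rho q^{2t}$.
The ratio thus has limit inferior at least $q^{2t}/(1+\rho)>q^{2t}/2$.
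Choosing $d$ large and then $\gamma>0$ small proves the first claim.
The second follows from $\log\frac{z+1}{z-1}\le\frac2{z-1}$ with $z=\kappa^{1/4}$.
\end{proof}

\begin{remark}[Unit-step RGD cannot reach this exponent]\label{Rem:RGD}
Take $d=2$ and the equally weighted ensemble $\{B_0^+,B_0^-\}$. Its barycenter $sI$ lies in the interior of $[I/\kappa,I]$.
By~\eqref{Eq:Expand}, the gap at $s\diag(1+u+v,\,1+u-v)$ is $\frac s2(u^2+\rho^2v^2)$ to second order.
The unit step $S\mapsto T(S)ST(S)$ thus has the linearization $(u,v)\mapsto(0,(1-\rho^2)v)$, and clipping is inactive near $sI$.
Start from $u=0$ and let $v\to0$. The relative gap after $t$ steps then tends to $(1-\rho^2)^{2t}=\bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\bigr)^{4t}$.
\end{remark}

\section{Conclusion}
Among algebraic methods, the dimension-independent complexity of the BW barycenter grows with the fourth root of the condition number, up to logarithmic factors.
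The upper bound is global, uses only explicit matrix operations, and applies to the invariant matrix projection problem as well.

Three questions remain.
The first is whether the factor $\sqrt{\log\kappa}$, and the $\kappa$ inside $\log(\kappa/\epsilon)$, can be removed.
The second is the correct exponent for $\kappa'$, which our results place between $1/4$ and $1/3$.
The third concerns practical use: our epochs have about $3\times10^9\,\kappa^{1/4}\sqrt{1+\log\kappa}$ steps, and a usable version would need sharper constants or an adaptive choice of $\eta$ and $K$.

\appendix
\section{Convergence with the Refined Constants}\label{App}
The constant $\beta'$ of~\eqref{Eq:Refined} bounds the mean of the ensemble but not its members, so the estimate~\eqref{Eq:Three} for the second block is no longer available.
We instead assign the remainder of the Splitting Lemma to the third block, and raise the threshold $\tau$.

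\begin{cor}\label{Cor:Refined}
From any $S_0\in[\alpha'I,\beta'I]$, a variant of Algorithm~\ref{Alg} solves Problem~\ref{P1} to relative accuracy $\epsilon$ in
\[
O\Bigl(\bigl(\kappa'\log(e\kappa')\bigr)^{1/3}\log\frac{e\kappa'}\epsilon\Bigr)
\]
passes.
\end{cor}
\begin{proof}
Scale so that $\beta'=1$, and replace $\kappa$ by $\kappa'$, so that $\mu=\kappa'^{-1/2}$ and~\eqref{Eq:A1} holds.
Put $\ell':=\log(1/\sigma)=\log(128\kappa')$ and use $m:=\lceil4(\kappa'\ell')^{1/3}\rceil$ in~\eqref{Eq:Params}.
Then $m\ge6\kappa'^{1/3}\ge\ell'\ge4$.
Run Algorithm~\ref{Alg} with the second block frozen at $\sigma I$.
For triples that agree in the second block, Proposition~\ref{Prop:Smooth} needs only~\eqref{Eq:A1}.

Take $P$ from Lemma~\ref{Lem:Split} with $\tau:=\sqrt{m\ell'}$, and let $\bZ_\star:=(S_\star-2\sigma I-P,\ \sigma I,\ \sigma I+P)$.
Since $\sigma I+P\le I$, we have $\Tr P\le\rank P$, and~\eqref{Eq:EntBound} gives
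\[
\theta^2D_\phi(\bZ_\star,\bZ_0)\le\theta^2\Bigl(32\tau+\frac{24m\ell'}\tau\Bigr)\frac{J(S)}\mu=\frac{56\sqrt{\kappa'\ell'}}{m^{3/2}}\,J(S)\le7J(S).
\]
This replaces Proposition~\ref{Prop:Cost}.
The only other property of $m$ used in Section~\ref{Sec:Conv} is $m\ge\log(1/\sigma)$, which holds here.
Proposition~\ref{Prop:Epoch} and Lemma~\ref{Lem:Init} therefore apply, and $\lceil\log_2(32\kappa'^5/\epsilon)\rceil$ outer iterations of at most $M^2m$ passes each suffice.
\end{proof}

\end{document}
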